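\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal rates for nonsmooth Riemannian optimization\\
with inexact manifold primitives via stacked bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
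\maketitle

\begin{abstract}
D\'iaz, Grimmer, and McPherson showed that a Lipschitz geodesically convex function on a Hadamard manifold can be minimized to accuracy $\eps$ in $\cO(\eps^{-5})$ oracle calls when only a first-order retraction and a transporter are available. We give a bundle-level method that uses the same primitives and needs $\cO(\eps^{-2})$ calls. The same run needs $\cO(\eps^{-(2-2/p)})$ calls under H\"older growth of any order $p>1$, and it converges linearly under sharp growth. These rates are optimal. The method is given no constant describing the objective, the curvature, or the errors of the primitives. Under growth, the leading term of its complexity is the Euclidean one up to a universal factor. The main device is a stack of cuts, based at different points, that are merged like the digits of a binary counter. Transport errors then accumulate only logarithmically in the number of null steps.
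\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in\cM} f(x),
\]
with $f$ a finite, possibly nonsmooth, geodesically convex ($g$-convex) function on a Hadamard manifold $\cM$. Most complexity bounds for this problem assume that exponential maps can be evaluated exactly. Implementations commonly move with a retraction instead, and they compare tangent vectors with a transporter in place of parallel transport.

D\'iaz, Grimmer, and McPherson \cite{DGM} analyzed a proximal bundle method built on these inexact primitives. Their method carries every subgradient to the tangent space of the current center, and lowers the resulting cut by enough to cover the transport error. Keeping this correction small forces a large proximal parameter, and their main result \cite[Theorem~3.4]{DGM} gives $\cO(\eps^{-5})$ oracle calls. Under H\"older growth of order $p$ they obtain the optimal rate when $p\le 4/3$, using a schedule that depends on the optimal value and the growth constants \cite[Theorem~3.5]{DGM}. In both cases the method must be given bounds on the curvature and on the errors of the primitives. This leaves the following question.

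\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\itshape
Can one method attain the optimal rate in every growth regime with inexact primitives, while knowing neither the growth nor the geometry?}}
\end{center}

We show that it can. The method keeps several aggregate cuts, each in its own tangent space, and arranges that no subgradient takes part in many transports.

\subsection{Contributions}

We count the oracle calls needed to query an $\eps$-minimizer, that is, a point with $f(x)-\min f\le\eps$. Table~\ref{tab} compares our bounds with those of \cite{DGM}.

\begin{enumerate}[leftmargin=.5cm]
\item[] (\textbf{Optimal rate for $g$-convex objectives}) Theorem~\ref{thm:convex} replaces $\cO(\eps^{-5})$ by $\cO(\eps^{-2})$, and it does not assume bounded sublevel sets. The bundle mechanism alone gives $\cO(\eps^{-2}\log^2(1/\eps))$, and a simple subgradient safeguard removes the logarithms. A different algorithm is necessary: the method of \cite{DGM} can take $\Omega(\eps^{-3})$ calls (Proposition~\ref{prop:lower}).

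\item[] (\textbf{Optimal rates under unknown growth}) Our main result, Theorem~\ref{thm:holder}, gives the optimal rate for every $p\ge1$ with no logarithmic overhead. The method does not know the optimal value, the growth constants, the Lipschitz constant, or $\eps$. Curvature and inexactness affect only an additive term that is independent of $\eps$. A local version holds on manifolds with curvature of either sign (Corollary~\ref{cor:general}).

\item[] (\textbf{Small memory}) Storing $m+1$ cuts between oracle calls suffices for all $p<m+1$. Thus three cuts, the number used in \cite{DGM}, cover every $p<3$. Logarithmically many cuts cover all $p$ at once. All updates are explicit, and on average each oracle call costs at most one retraction and one transport.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & \cite{DGM} & This paper\\
\midrule
No growth & $\eps^{-5}$ & $\eps^{-2}$\\
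Growth, $p>4/3$ & $\eps^{-(5-6/p)}$ & $\eps^{-(2-2/p)}$\\
Growth, $1<p\le4/3$ & $\eps^{-(2-2/p)}$ & $\eps^{-(2-2/p)}$\\
Growth, $p=1$ & $\log(1/\eps)$ & $\log(1/\eps)$\\
\midrule
Needs curvature and error bounds as input & yes & no\\
Growth rates need $\min f$ and growth constants as input & yes & no\\
\bottomrule
\end{tabular}
\caption{Order of the oracle complexity with inexact primitives.}\label{tab}
\end{table}

The results are theoretical. The universal constants are large and have not been optimized, and the method has no stopping certificate.

\subsection{Related Work}

\paragraph{Bundle and level methods}
Our elementary step is Polyak's \cite{Polyak}, aimed at an estimated level as in bundle-level methods \cite{LNN}. Optimal rates for Euclidean proximal bundle methods appear in \cite{DG}. The closest Euclidean work is by Jiang, Tang, and Zhang \cite{JTZ}. They obtain optimal parameter-free rates without growth and for $p\ge2$, as well as accelerated rates for smooth objectives. Two ideas used below appear in their method: retaining an aggregate cut while a gap estimate is doubled, and rejecting a guess when later function values contradict it. Their argument rests on global affine minorants, which are unavailable on curved spaces.

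Combining cuts recursively in pairs is the idea of Chubanov's relaxation method for linear inequalities \cite{Chubanov,BDJ}. Our merging order is a counter of the kind used by Bentley and Saxe \cite{BS}. What we add is a merge of cuts from different tangent spaces that does not amplify earlier errors, together with a bound on the total error it introduces.

\paragraph{Restart schemes}
Restarts adapt to unknown growth, usually with a nonconstant overhead \cite{RdA,RG,ACN}; see \cite{WG} for a recent reduction of this overhead. Our safeguard shares time over a grid of stepsizes with summable weights, as in \cite{ACN}. Our probing schedule resembles the universal sequence of \cite{LSZ}.

\paragraph{Hadamard optimization}
With exact exponential maps and tuned stepsizes, the subgradient method needs $\cO(\eps^{-2})$ calls \cite{ZS,FLP}. Its dependence on curvature was recently shown to be optimal \cite{Cris,Wu}. The method of \cite{DSN} avoids tuning at a logarithmic cost, using exponential maps and distances. The analysis of our safeguard is a routine adaptation of \cite{ZS}, with the retraction error treated as a second-order term as in \cite{Bonnabel}. The Riemannian bundle methods \cite{BHJ,HNP} that precede \cite{DGM} have asymptotic guarantees. We know of no earlier method on curved manifolds that attains the optimal rates under unknown H\"older growth, even with exact primitives.

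\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prelim} fixes notation and describes the Euclidean mechanism. Section~\ref{sec:method} builds the method and states the guarantees, and Section~\ref{sec:proofs} proves them. The appendices contain two geometric estimates, the lower bound for the method of \cite{DGM}, and the extension beyond Hadamard manifolds.

\section{Preliminaries}\label{sec:prelim}

We assume throughout that $f$ attains its minimum $f_*$. For $x\in\cM$, let $x^\star$ be a nearest minimizer and put
\[
\delta(x)=f(x)-f_*,\qquad D(x)=d(x,x^\star),\qquad \cB_x=B(x^\star,D(x)).
\]
Here $d$ is the Riemannian distance and $B(\cdot,\cdot)$ is a closed ball. An oracle call at $z$ returns $f(z)$ and some $g\in\partial f(z)$, so that
\begin{equation}\label{eq:subg}
f(u)\ge f(z)+\ip{g,\log_z u}\qquad\text{for all }u\in\cM.
\end{equation}
The letter $C$ denotes a universal constant, and $\log_2^+t=\max\{0,\log_2t\}$.

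\subsection{Riemannian Geometry}

Write $\cP_{y\leftarrow z}$ for parallel transport along the geodesic from $z$ to $y$. On a Hadamard manifold with sectional curvature at least $-K^2$, the comparison theorems \cite[Chapter~6]{Petersen} give the following facts.

\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item The function $h_u=\frac12d(\cdot,u)^2$ is smooth, with gradient $-\log_yu$ at $y$. Its Hessian at $y$ has eigenvalues in $[1,s\coth s]$, where $s=Kd(y,u)$. Hence $\norm{\operatorname{Hess}h_u(y)-I}\le Kd(y,u)$.
\item The map $\log_y$ is $1$-Lipschitz. We use only that it is $2$-Lipschitz.
\item Balls are $g$-convex.
\end{enumerate}

The algorithm has access to a retraction $R_y\colon T_y\cM\to\cM$ with $R_y(0)=y$, and to a transporter $\cT_{y\leftarrow z}\colon T_z\cM\to T_y\cM$. Both are defined everywhere. The retraction need not be invertible, and the transporter need not be linear. The algorithm never evaluates $\exp$, $\log$, $\cP$, or $d$.

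\subsection{Euclidean Level Methods}\label{sec:euclid}

Fix a center $x$ in Euclidean space and a number $\Delta>0$, and let $u$ satisfy $f(u)\le f(x)-2\Delta$. At a point $z$ above this level, the Polyak step is
\begin{equation}\label{eq:polyak}
v=-\frac{f(z)-f(x)+2\Delta}{\norm g^2}\,g,\qquad g\in\partial f(z).
\end{equation}
It reduces the squared distance to $u$ by at least $\norm v^2$. If several such steps lead from $x$ to $x+w$, and their squared lengths sum to $\sigma$, we obtain the aggregate cut
\begin{equation}\label{eq:euclid}
\sigma+\norm w^2-2\ip{w,u-x}\le0.
\end{equation}
This inequality is preserved when $(w,\sigma,u-x)$ is replaced by $(2w,4\sigma,2(u-x))$. If $\Delta$ turns out to be too small, we may therefore double it, jump to $x+2w$, and keep all the progress made so far. This is how we avoid paying for a search over $\Delta$.

On a manifold the displacement $w$ is unknown, because there is no logarithm to evaluate. It has to be assembled from steps taken in different tangent spaces.

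\section{Riemannian Stacked Bundle Method}\label{sec:method}

Section~\ref{sec:ass} quantifies the inexactness of the primitives, and Section~\ref{sec:cuts} defines cuts and their merge. Section~\ref{sec:alg} states the algorithm, and Section~\ref{sec:guar} states the guarantees.

\subsection{Assumptions on manifold primitives}\label{sec:ass}

One constant, used only in the analysis, accounts for curvature and for both primitives.

\begin{definition}
A number $K\ge0$ \emph{controls} a set $\Omega\subseteq\cM$ if the sectional curvature of $\cM$ is at least $-K^2$ and, for all $y,z\in\Omega$,
\begin{align}
d(R_y(v),\exp_y(v))&\le K\norm v^2 &&\text{for } v\in T_y\cM\text{ with }K\norm v\le1,\label{eq:R}\\
\norm{\cT_{y\leftarrow z}(v)-\cP_{y\leftarrow z}(v)}&\le K\norm v\,d(y,z)&&\text{for } v\in T_z\cM.\label{eq:T}
\end{align}
\end{definition}

Under Assumptions~3 and~4 of \cite{DGM}, every compact set is controlled. In the notation of that paper, one may take $K=\max\{\sqrt{-K_{\min}},C_R,C_T,1/a\}$.

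\subsection{Local cuts and curvature}\label{sec:cuts}

A \emph{cut} is a triple $c=(y,w,\sigma)$ consisting of a base point $y$, a vector $w\in T_y\cM$, and a weight $\sigma\ge\norm w^2$. In analogy with \eqref{eq:euclid}, its \emph{defect} at $u\in\cM$ is
\begin{equation}\label{eq:defect}
e_u(c)=\sigma+\norm w^2-2\ip{w,\log_yu}=\sigma+\norm{\log_yu-w}^2-d(y,u)^2.
\end{equation}
The first lemma shows that retracting along a cut of small defect brings us closer to $u$.

\begin{lemma}[One step]\label{lem:step}
Let $K$ control a set containing $y$, and let $w\in T_y\cM$ satisfy $K\norm w\le1$. Then, for all $u\in\cM$,
\[
d(R_y(w),u)^2\le\norm{\log_yu-w}^2+K\bigl(3d(y,u)+4\norm w\bigr)\norm w^2.
\]
\end{lemma}

Cuts $c=(y,w,\sigma)$ and $c'=(z,w',\sigma')$ are \emph{consecutive} if $z=R_y(w)$. Their \emph{merge} is
\begin{equation}\label{eq:merge}
c\oplus c'=\Bigl(y,\ \Pi\bigl(w+\cT_{y\leftarrow z}(w')\bigr),\ \sigma+\sigma'\Bigr),
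\end{equation}
where $\Pi$ is the projection onto the ball of radius $\sqrt{\sigma+\sigma'}$ about the origin of $T_y\cM$.

\begin{lemma}[One merge]\label{lem:merge}
Let $c$ and $c'$ be consecutive as above, and let $K$ control a set containing $y$ and $z$. Suppose that $y,z\in B(u,r)$, that $\norm w,\norm{w'}\le2r$, and that $2Kr\le1$. Then
\[
e_u(c\oplus c')\le\max\bigl\{0,\ e_u(c)+e_u(c')+40Kr\sqrt{\sigma\sigma'}\bigr\}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:geom}. The term $\sqrt{\sigma\sigma'}$ shows why the order of merging matters. If $t$ cuts of unit weight are absorbed one at a time into a single aggregate, these terms sum to order $t^{3/2}$. If they are merged along a balanced binary tree, the sum has order $t\log t$, which is nearly proportional to the total weight $t$.

\subsection{Algorithmic Statement}\label{sec:alg}

Fix a memory parameter $m\in\{1,2,\dots\}\cup\{\infty\}$. Algorithm~\ref{alg:cycle}, called a \emph{cycle}, maintains a stack of consecutive cuts. The bottom cut, called the \emph{root}, is based at the center $x$, and the center is fixed during the cycle. To \emph{merge} means to replace the top cut $c'$ and the cut $c$ below it by $c\oplus c'$.

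Each cut above the root has a \emph{height}. A new cut has height $0$, and the merge of two cuts above the root has height one more than the larger of their heights. Between oracle calls, a cycle with budget $n$ stores at most $1+\min\{m,\lceil\log_2(n+1)\rceil\}$ cuts; see the proof of Lemma~\ref{lem:charge}. Any step that would divide by $\norm g=0$ is taken to be zero.

\begin{algorithm}[h]
\caption{$\textsc{Cycle}(x,\Delta,n)$}\label{alg:cycle}
\begin{algorithmic}
\State Start with the stack whose only cut is the root $(x,0,0)$.
\While{fewer than $n$ null steps have been taken}
  \State Let $(y,w,\sigma)$ be the top cut. Query $z=R_y(w)$ to get $f(z)$ and $g\in\partial f(z)$.
  \If{$f(z)\le f(x)-\Delta$}\Comment{Descent step}
    \State Merge until only the root $(x,w,\sigma)$ is left.
    \State Replace the root by $(x,2w,4\sigma)$ and set $\Delta\leftarrow2\Delta$.\Comment{Dilation}
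  \Else\Comment{Null step}
    \State Push $(z,v,\norm v^2)$, with $v\in T_z\cM$ given by \eqref{eq:polyak}.
    \While{more than $m$ cuts lie above the root, or the top two such cuts have equal height}
      \State Merge.
    \EndWhile
  \EndIf
\EndWhile
\State\Return $\Delta$.
\end{algorithmic}
\end{algorithm}

A descent step requires $\Delta\le\delta(x)$, so every cycle ends. We will see that near the minimizers a cycle with a large enough budget $n$ returns $\Delta^+>\delta(x)/2$. In that case $f(x)-2\Delta^+$ is a lower bound on $f_*$.

Algorithm~\ref{alg:main} learns the budget from this fact. For each budget $4^i$ it records the largest such tentative lower bound $L_i$. A function value below $L_i$ shows that $4^i$ was too small. \emph{Regular} cycles use the first budget above all those rejected in this way. \emph{Probes} try all budgets on a fixed schedule, in which $\nu(s)$ is the largest $i$ such that $2^i$ divides $s$.

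\begin{algorithm}[h]
\caption{Riemannian stacked bundle method}\label{alg:main}
\begin{algorithmic}
\State\textbf{Input:} $x_0\in\cM$, any $r_0>0$, and the memory parameter $m$.
\State Query $x_0$ to get $g_0$, and stop if $g_0=0$. Set $\Delta\leftarrow r_0\norm{g_0}$.
\For{$S=1,2,4,8,\dots$}\Comment{Epoch $S$}
  \For{each integer $i$ with $|i|<S$}\Comment{Safeguard}
    \State From $y=x_0$, take $\lceil S^2/(1+|i|)^2\rceil$ steps $y\leftarrow R_y\bigl(-\frac{2^ir_0}{S}\frac{g}{\norm g}\bigr)$, where $g\in\partial f(y)$.
  \EndFor
  \State Let $x$ be the best point queried so far. Set $\ell\leftarrow0$, $b\leftarrow0$, and $L_i\leftarrow-\infty$ for all $i\ge0$.
  \For{$s=1,\dots,S$}\Comment{Round $s$}
    \State Call $\textsc{Run}(\nu(s))$ and set $b\leftarrow b+S$.\Comment{Probe}
    \While{$b\ge4^\ell$}
      \State Set $b\leftarrow b-4^\ell$ and call $\textsc{Run}(\ell)$.\Comment{Regular cycle}
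    \EndWhile
  \EndFor
\EndFor
\Statex
\Procedure{Run}{$i$}
  \State Set $\Delta^+\leftarrow\textsc{Cycle}(x,\Delta,4^i)$, then $L_i\leftarrow\max\{L_i,f(x)-2\Delta^+\}$ and $\Delta\leftarrow\Delta^+/2$.
  \State Let $x$ be the best point queried so far.
  \State Set $\ell\leftarrow1+\max\{k:L_k>f(x)\}$, or $\ell\leftarrow0$ if there is no such $k$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}\label{sec:guar}

Let $N(\eps)$ be the number of oracle calls made by Algorithm~\ref{alg:main} up to and including its first call at an $\eps$-minimizer. We always take $0<\eps<\delta(x_0)$, since $N(\eps)=1$ for larger $\eps$. Put $d_0=D(x_0)$ and $F=\norm{g_0}(d_0+r_0)$. For $t\ge1$, define
\[
\lambda_\infty(t)=\lceil\log_2(t+1)\rceil,\qquad \lambda_m(t)=2m\,t^{1/(2m)}\quad(m<\infty).
\]

\paragraph{Convergence without growth.}
The first bound involves only the compact ball $\cB_{x_0}$.

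\begin{theorem}\label{thm:convex}
Let $K$ control $\cB_{x_0}$, and let the subgradients of $f$ on $\cB_{x_0}$ have norm at most $G$. Put $\Gamma=1+Kd_0$ and $\Lambda=1+|\log_2(r_0\sqrt{2\Gamma}/d_0)|$. Then, for every $m$,
\[
N(\eps)\le C\Lambda^2\,\Gamma\,\frac{G^2d_0^2}{\eps^2}.
\]
\end{theorem}

For comparison, consider hyperbolic space of curvature $-1$ and large dimension, and let $\eps\le2^{-9}Gd_0$. Every deterministic method then needs $\Omega((1+d_0)G^2d_0^2/\eps^2)$ calls on some instance, even with exact primitives and known $G$ and $d_0$ \cite[Theorem~1.1]{Cris}. So Theorem~\ref{thm:convex} is tight up to the factor $\Lambda^2$. This factor does not depend on $\eps$, and it equals $1$ for the best $r_0$.

When sublevel sets are bounded, as assumed in \cite{DGM}, the cycles alone come close to this rate.

\begin{proposition}\label{prop:pure}
Let $f$ be $G$-Lipschitz. Let $\bar D\ge r_0$ bound $D(\cdot)$ on $\{f\le f(x_0)\}$, and let $K$ control $\{y:D(y)\le\bar D\}$. With or without the safeguard,
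\[
N(\eps)\le C\Bigl(1+K\bar D\,\lambda_m\bigl(68G^2\bar D^2/\eps^2\bigr)\Bigr)^2\frac{G^2\bar D^2}{\eps^2}+\log_2^+\frac{d_0}{r_0}.
\]
This is $\cO(\eps^{-2}\log^2(1/\eps))$ for $m=\infty$ and $\cO(\eps^{-2-2/m})$ for finite $m$.
\end{proposition}

No sharper analysis of the earlier method can give the rate $\eps^{-2}$. The following is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Run Algorithms~2 and~3 of \cite{DGM} on $\mathbb R^2$ with their three-cut model, initial proximal parameter $\rho_0$, and input constants such that $c_0:=2\sqrt{-K_{\min}}+C_R+2C_T>0$. Let $\eps<\min\{1/2,\rho_0/4\}$. There is a convex instance with Lipschitz constant at most $\sqrt2$, whose initial sublevel set lies within distance $1$ of the minimizer, on which that method needs at least $c_0/(8\eps^3)$ oracle calls.
\end{proposition}

\paragraph{Optimal rates with growth.}
We now state the main result.

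\begin{theorem}\label{thm:holder}
Let $K$ control $\Omega=\{y:D(y)\le d_0\}$, and let the subgradients of $f$ on $\Omega$ have norm at most $G$. Suppose that, for some $\mu>0$ and $p\ge1$,
\[
\delta(x)\ge\mu D(x)^p\qquad\text{whenever }f(x)\le f(x_0).
\]
If $m>p-1$, and in particular if $m=\infty$, then
\[
N(\eps)\le N_0+C\cdot
\begin{cases}
\dfrac{G^2}{\mu^2}\log_2\dfrac{2F}{\eps},&p=1,\\[3mm]
\dfrac{p}{p-1}\cdot\dfrac{G^2}{\mu^{2/p}\,\eps^{2-2/p}},&p>1.
\end{cases}
\]
Here $C$ is universal, and $N_0$ depends only on $K,G,\mu,p,m,d_0$, and $r_0$.
\end{theorem}

These rates cannot be improved even in Euclidean space with all constants known \cite{NN}; see also \cite{DG}. The set $\Omega$ is compact under the assumptions of \cite{DGM}, so a suitable $K$ exists there. The proof bounds $N_0$ explicitly. For example, when $p=1$ one may take
\[
N_0=C\Lambda^2\Gamma\,\frac{G^2}{\mu^2}\Bigl(1+Kd_0\,\lambda_m(17G^2/\mu^2)\Bigr)^2.
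\]

Theorem~\ref{thm:holder} follows from a statement that assumes no particular form of growth. For a point $x$ with $\delta(x)>0$, define the local condition number
\begin{equation}\label{eq:q}
q(x)=\sup\Bigl\{\Bigl(\frac{D(x)\norm g}{\max\{\delta(x),\delta(z)\}}\Bigr)^2:\ z\in\cB_x,\ g\in\partial f(z)\Bigr\}.
\end{equation}
Taking $z=x$ and using \eqref{eq:subg} shows that $q(x)\ge1$. If the subgradients on $\cB_x$ have norm at most $G$, then $q(x)\le(GD(x)/\delta(x))^2$.

\begin{theorem}\label{thm:general}
Let $\bar\delta>\eps$, and let $Q\colon[\eps,\infty)\to[1,\infty)$ be nonincreasing. Suppose that, for every $x$ with $\eps<\delta(x)\le\bar\delta$, the number $K$ controls $\cB_x$ and
\begin{equation}\label{eq:local}
q(x)\le Q(\delta(x)),\qquad 80KD(x)\,\lambda_m\bigl(17Q(\delta(x))\bigr)\le1.
\end{equation}
Then
\[
N(\eps)\le C\Bigl(N(\bar\delta)+\sum_{j\ge0:\ 2^j\eps<F}Q(2^j\eps)\Bigr)+\log_2^+\frac{d_0}{r_0}.
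\]
\end{theorem}

This also yields adaptivity to smoothness. If $\norm g^2\le2L\delta(z)$ for all $z$ and $g\in\partial f(z)$, and $f$ has quadratic growth, then $q(x)\le2L/\mu$. The sum is then $\cO((L/\mu)\log(2F/\eps))$, the unaccelerated linear rate.

Finally, the argument is local, so the sign of the curvature does not matter. The next statement addresses a direction proposed in \cite{DGM} and is proved in Appendix~\ref{app:general}.

\begin{corollary}\label{cor:general}
Let $\cM$ be a complete connected Riemannian manifold with sectional curvature in $[-K^2,K^2]$ and injectivity radius at least $\pi/K$. Let $f$ be continuous and attain its minimum, and let $\delta(x_0)\le\bar\delta$. Suppose that every $x$ with $\eps<\delta(x)\le\bar\delta$ satisfies the following: $f$ is $g$-convex on $\cB_x$, the oracle's vectors satisfy \eqref{eq:subg} for all $z,u\in\cB_x$, and the hypotheses of Theorem~\ref{thm:general} hold with $g$ in \eqref{eq:q} ranging over the oracle's vectors. Then the bound of Theorem~\ref{thm:general} holds with $N(\bar\delta)=1$.
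\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Key Lemmas and Proof Strategy}

Between cycles we track the potential
\[
\Phi=\delta(x)+\Delta/2.
\]
Initially $\Phi\le F$, because $\delta(x_0)\le\norm{g_0}d_0$. The analysis rests on three facts, and the geometry enters only in the first.

\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item\textbf{A long cycle finds the scale of the gap, however small its input $\Delta$.}

\begin{lemma}[Cycle Guarantee]\label{lem:cycle}
Let $\delta(x)>0$, let $K$ control $\cB_x$, and let $q\ge q(x)$. If $n\ge17q$, then for every $\Delta>0$ the output of $\textsc{Cycle}(x,\Delta,n)$ satisfies
\[
\Delta^+>\frac{\delta(x)}{2\Theta},\qquad\text{where }\Theta=\max\{1,\ 80KD(x)\lambda_m(17q)\}.
\]
\end{lemma}

\item\textbf{Each cycle lowers the potential in proportion to its output.}

\begin{lemma}[Potential Decrease]\label{lem:pot}
Suppose that a cycle in Algorithm~\ref{alg:main} starts with center $x$ and potential $\Phi$, and returns $\Delta^+$. Then $\Phi\le\delta(x)+\Delta^+/2$, and after this call to $\textsc{Run}$ the potential is at most $\Phi-\Delta^+/4$. The safeguard does not increase the potential.
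\end{lemma}

\item\textbf{Epoch $S$ costs about $S^2$ calls.}

\begin{lemma}[Epoch Cost]\label{lem:cost}
Epoch $S$ makes at least $S^2$ oracle calls. By its end, the algorithm has made at most $16S^2+\log_2^+(d_0/r_0)$ calls in total.
\end{lemma}
\end{enumerate}

By (iii), it suffices in each case to find an epoch by whose end an $\eps$-minimizer must have been queried.

\subsubsection{Proof of Lemma~\ref{lem:cycle}}

We first bound the accumulation of the error terms in Lemma~\ref{lem:merge}. Give each cut a \emph{charge} $A$ as follows. The initial root and each new cut have charge $0$. A merge has charge
\[
A(c\oplus c')=A(c)+A(c')+\sqrt{\sigma\sigma'},
\]
and a dilation doubles the charge of the root.

\begin{lemma}[Charge Bound]\label{lem:charge}
Let $t\ge1$. As long as a cycle has taken at most $t$ null steps, every cut on the stack satisfies $A\le\lambda_m(t)\sigma$. The only possible exception is the root at the moment between a merge into it and the dilation that follows.
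\end{lemma}

\begin{proof}
Let $H=\lceil\log_2(t+1)\rceil$ if $m=\infty$, and $H=\lceil mt^{1/m}\rceil$ otherwise. At least $t$ positive integers below $2^H$ have at most $m$ ones in binary. For $m=\infty$ this is clear, and for finite $m$ it follows from $\binom Hm\ge(H/m)^m\ge t$.

\emph{Heights.} We claim that at each query the heights $h_1,\dots,h_k$ of the cuts above the root, listed upward, are strictly decreasing, with $k\le m$. We also claim that a null step advances $V=\sum_i2^{h_i}$ to the next integer with at most $m$ ones. If $k<m$, the null step is a binary increment of $V$ with carries. If $k=m$, the new cut is merged at once into the cut of height $h_k$, and carries follow. Then $V$ becomes $V+2^{h_k}$, which has at most $m$ ones, while every integer strictly in between has more than $m$. This proves both claims by induction.

A descent step resets $V$ to $0$. Hence $V<2^H$, and the heights created in null steps are at most $H-1$. In a descent step, merging from the top produces in position $i$ a cut of height at most $h_i+1$, because $h_{i+1}+1\le h_i$. So no height exceeds $H$.

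\emph{Cuts above the root.} Such a cut is built from new cuts by a binary tree of merges of depth at most $H$. Summing over these merges and applying Cauchy--Schwarz,
\[
A=\sum\sqrt{\sigma_{\rm lower}\,\sigma_{\rm upper}}\le\Bigl(\sum\sigma_{\rm lower}\Bigr)^{1/2}\Bigl(\sum\sigma_{\rm upper}\Bigr)^{1/2}.
\]
Each leaf contributes its weight at most $H$ times to either sum. It contributes at most $m$ times to the second sum: it enters at most $m+1$ places above the root, and it moves down one place whenever it belongs to the upper cut of a merge. Thus $A\le\sigma\sqrt{H\min\{H,m\}}\le\lambda_m(t)\sigma$.

\emph{The root.} Initially $A=\sigma=0$. If the root satisfies the bound, then after the one merge into it during a descent step it satisfies $A\le(\lambda_m(t)+\frac12)\sigma\le2\lambda_m(t)\sigma$. The dilation multiplies $A$ by $2$ and $\sigma$ by $4$, which restores the bound.
\end{proof}

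We now prove Lemma~\ref{lem:cycle}. Write $\delta=\delta(x)$, $D=D(x)$, and $\lambda=\lambda_m(17q)\ge1$. Suppose, for a contradiction, that $\Delta^+\le\delta/(2\Theta)$. Then $\Delta\le\delta/(2\Theta)$ throughout the cycle. To the current value of $\Delta$ associate
\[
u=\exp_x\Bigl(\frac{2\Delta}{\delta}\log_xx^\star\Bigr),\qquad r=d(x,u)=\frac{2\Delta D}{\delta}\le\frac D\Theta.
\]
Convexity of $f$, the identity $d(u,x^\star)=D-r$, and the definition of $\Theta$ give, respectively,
\begin{equation}\label{eq:target}
f(u)\le f(x)-2\Delta,\qquad B(u,r)\subseteq\cB_x,\qquad 80Kr\lambda\le1.
\end{equation}
Let $t=\lfloor16q\rfloor+1$, so that $t\le17q\le n$. We will show that, until the end of the $t$th null step,
\begin{equation}\label{eq:inv}
e_u(c)\le40KrA(c)\qquad\text{for every cut $c$ on the stack.}
\end{equation}

\textbf{Consequences of the invariant.} Suppose that \eqref{eq:inv} holds at a moment other than the exceptional one in Lemma~\ref{lem:charge}. List the stack as $c_i=(y_i,w_i,\sigma_i)$ for $0\le i\le k$. Then $y_0=x$ and $y_{i+1}=R_{y_i}(w_i)$, and we define $y_{k+1}$ by the same formula. Lemma~\ref{lem:charge} and \eqref{eq:target} give $e_u(c_i)\le\sigma_i/2$, that is,
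\[
\norm{\log_{y_i}u-w_i}^2\le d(y_i,u)^2-\sigma_i/2.
\]
If $d(y_i,u)\le r$, this implies $\norm{w_i}^2\le\sigma_i\le2r^2$. Lemma~\ref{lem:step} then applies and gives
\[
d(y_{i+1},u)^2\le d(y_i,u)^2-\sigma_i/2+11Kr\sigma_i\le d(y_i,u)^2-\sigma_i/4.
\]
Since $d(y_0,u)=r$, induction on $i$ yields
\begin{equation}\label{eq:cons}
y_0,\dots,y_{k+1}\in B(u,r),\qquad\norm{w_i}\le2r\ \text{ for all }i,\qquad\sum_{i=0}^k\sigma_i\le4r^2.
\end{equation}

\textbf{Preservation of the invariant.} The initial root has defect $0$. The stack changes in three ways.
\begin{itemize}
\item \emph{Push.} Here $f(z)>f(u)$, so $g\ne0$. By \eqref{eq:subg} and \eqref{eq:target}, $\ip{g,\log_zu}\le f(x)-2\Delta-f(z)$. Hence $\ip{v,\log_zu}\ge\norm v^2$, and the new cut has defect at most $0$.
\item \emph{Merge.} No merge begins at the exceptional moment. So \eqref{eq:target} and \eqref{eq:cons} supply the hypotheses of Lemma~\ref{lem:merge}, which gives \eqref{eq:inv} for the merged cut.
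\item \emph{Dilation.} The root is the only cut, and $w$, $\log_xu$, $r$, and $A$ double while $\sigma$ is multiplied by $4$. Both sides of \eqref{eq:inv} are multiplied by $4$.
\end{itemize}

\textbf{Counting null steps.} At a null step,
\[
f(z)-f(x)+2\Delta\ge\Delta\max\{1,\delta(z)/\delta\}.
\]
Indeed, the left side exceeds $\Delta$ by the null-step test. If $f(z)\ge f(x)$, it is also at least $\Delta+(\Delta/\delta)(f(z)-f(x))=\Delta\,\delta(z)/\delta$, because $\Delta\le\delta$. By \eqref{eq:cons} we have $z\in\cB_x$, so \eqref{eq:q} gives
\[
\norm v\ge\frac{\Delta\max\{\delta,\delta(z)\}}{\delta\norm g}\ge\frac{\Delta D}{\delta\sqrt q}=\frac r{2\sqrt q}.
\]
Each null step therefore adds at least $1/(4q)$ to $\sum_i\sigma_i/r^2$. Merges and dilations leave this ratio unchanged. After $t>16q$ null steps it exceeds $4$, which contradicts \eqref{eq:cons}.\qed

\subsubsection{Proof of Lemma~\ref{lem:pot}}

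The first claim follows from $\Delta\le\Delta^+$. If the cycle takes no descent step, then $\Delta^+=\Delta$, and the new potential is at most $\delta(x)+\Delta/4=\Phi-\Delta^+/4$. Otherwise, its last descent step found a point with gap at most $\delta(x)-\Delta^+/2$. The new potential is then at most $\delta(x)-\Delta^+/2+\Delta^+/4\le\Phi-\Delta^+/4$. The safeguard leaves $\Delta$ unchanged and can only improve $x$.\qed

\subsubsection{Proof of Lemma~\ref{lem:cost}}

Let $S=2^k$. The last probe has budget $S^2$, which gives the lower bound. The safeguard makes at most $(\pi^2/3-1)S^2+2S\le5S^2$ calls. The probes take $\sum_{i<k}2^{k-i-1}4^i+4^k\le2S^2$ null steps, and the regular cycles take at most $S^2$. So the epoch has at most $3S^2$ null steps, and hence at most $3S^2$ cycles.

It remains to count descent steps. Suppose that the $a$th descent step of the whole run occurs after $a'$ completed cycles. At that moment $\Delta=2^{a-1-a'}r_0\norm{g_0}$, and the step requires $\Delta\le\delta(x_0)\le\norm{g_0}d_0$. Thus $a\le a'+1+\log_2(d_0/r_0)$. The number of descent steps is therefore at most the number of cycles plus $\log_2^+(d_0/r_0)$. Summing over epochs gives at most $1+\frac43(5+3+3)S^2+\log_2^+(d_0/r_0)$ calls.\qed

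\subsection{Proof of Theorem~\ref{thm:convex}}

Put $h_*=\eps/(4G\Gamma)$ and $n_*=8\Gamma G^2d_0^2/\eps^2$. Since $\eps<Gd_0$, we have $n_*\ge1$, $h_*\le d_0/4$, and $Kh_*\le1$.

Consider a safeguard run with step length $h\in(h_*/2,h_*]$, and let $u=x_0^\star$. If $d(y,u)\le d_0$ and $\delta(y)>\eps$, then \eqref{eq:subg} and Lemma~\ref{lem:step} show that the next point $y^+$ satisfies
\[
d(y^+,u)^2\le d(y,u)^2-\frac{2h\eps}G+(1+4Kd_0)h^2\le d(y,u)^2-\frac{h\eps}G.
\]
Because $n_*h\eps/G>d_0^2$, such a run queries an $\eps$-minimizer if it has at least $n_*$ steps.

Choose the epoch $S=\theta\sqrt{n_*}$ with $4\Lambda\le\theta<8\Lambda$, and the integer $i$ with $2^ir_0/S\in(h_*/2,h_*]$. Since $h_*S=\theta d_0/\sqrt{2\Gamma}$, we have $|i|\le\Lambda+\log_2\theta$. As $\theta\ge4$, it follows that
\[
1+|i|\le2\Lambda+\theta/2\le\theta\le S.
\]
So this run is performed, and it has at least $S^2/\theta^2=n_*$ steps. Lemma~\ref{lem:cost} and the bound $\log_2^+(d_0/r_0)\le\Lambda+\Gamma$ complete the proof.\qed

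\subsection{Proof of Proposition~\ref{prop:pure}}\label{sec:bands}

Say that a cycle lies in \emph{band} $j$ if it starts with $\Phi\in(2^j\eps,2^{j+1}\eps]$. By Lemma~\ref{lem:pot}, the band never increases from one cycle to the next. Until an $\eps$-minimizer is found, only bands with $j\ge0$ and $2^j\eps<F$ occur.

Suppose that epoch $S$ ends with no $\eps$-minimizer found. Put $q_j=(2G\bar D/(2^j\eps))^2$ and $\bar\Theta=1+80K\bar D\lambda_m(17q_0)$. Since $F\le2G\bar D$, we have $q_j\ge1$ for every band that occurs.

Consider a cycle in band $j$ with budget at least $17q_j$. If $\delta(x)\le\Phi/2$, then $\Delta^+\ge\Delta\ge\Phi$. Otherwise $q(x)\le q_j$, and Lemma~\ref{lem:cycle} gives $\Delta^+>\Phi/(4\bar\Theta)$. In both cases the potential is multiplied by at most $1-1/(16\bar\Theta)$. So band $j$ contains at most $\lceil16\bar\Theta\rceil\le17\bar\Theta$ such cycles.

Let $i$ be the least integer with $4^i\ge17q_j$, so that $2^i\le9\sqrt{q_j}$. Among any $2^i$ consecutive probes, one has budget at least $4^i$. Hence at most $18\bar\Theta\cdot9\sqrt{q_j}$ probes of the epoch lie in band $j$. Summing over $j$ gives $S\le324\bar\Theta\sqrt{q_0}$. Apply Lemma~\ref{lem:cost} to the first epoch that exceeds this bound.\qed

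\subsection{Proof of Theorem~\ref{thm:general}}

We use the bands of Section~\ref{sec:bands}. All sums run over $j\ge0$ with $2^j\eps<F$. Put
\[
n_j=17Q\bigl(\max\{\eps,2^{j-1}\eps\}\bigr),\qquad\bar n=\sum_jn_j\le34\sum_jQ(2^j\eps).
\]
The sequence $n_j$ is nonincreasing. Consider an epoch $S$ that begins after a $\bar\delta$-minimizer has been found and ends with no $\eps$-minimizer found. We will show that
\begin{equation}\label{eq:S}
S<201\sqrt{\bar n}.
\end{equation}
All cycles below belong to this epoch, so their centers satisfy \eqref{eq:local}. For a given cycle, $\delta$ denotes the gap of its center. Call the cycle \emph{short} if $\delta\ge2\Delta^+$, and \emph{stalled} if $\delta>8\Delta^+$.

\textbf{The regular budget is never too large.} By Lemma~\ref{lem:cycle} with $q=Q(\delta)$ and $\Theta=1$, a short cycle has budget less than $17Q(\delta)$. If it lies in band $j$, then $2^j\eps<\Phi\le5\delta/4$ by Lemma~\ref{lem:pot}. Since also $\delta>\eps$, its budget is less than $n_j$.

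If $L_i>f(x)$, then $L_i>f_*$, so some earlier cycle with budget $4^i$ was short. Earlier cycles lie in the same band or a higher one. Therefore
\begin{equation}\label{eq:ell}
4^\ell\le4n_j\ \text{ at the start of each cycle in band }j,\qquad4^\ell\le4n_0\ \text{ at all times.}
\end{equation}

\textbf{Few cycles avoid stalling.} A cycle that is not stalled has $\Phi\le\frac{17}2\Delta^+$, so it multiplies the potential by at most $33/34$. Since $(33/34)^{24}<1/2$, each band contains at most $24$ such cycles.

\textbf{A stall is detected within two bands.} Suppose that a cycle in band $j$ with budget $4^i$ is stalled. Then $\Phi\le\frac{17}{16}\delta$, and from that time on
\[
L_i-f_*\ge\delta-2\Delta^+>\tfrac34\delta\ge\tfrac{12}{17}\Phi>2^{j-1}\eps.
\]
A cycle in a band $j'\le j-2$ starts with $\delta(x)\le2^{j-1}\eps$, so that $L_i>f(x)$. Thus
\begin{equation}\label{eq:detect}
\ell\ge i+1\quad\text{at the start of each cycle in a band }j'\le j-2.
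\end{equation}

\textbf{Bounding the total budget.} Let $W_j$ be the total budget of the regular cycles in band $j$. The counter $b$ receives $S^2$ during the epoch, and by \eqref{eq:ell} it ends below $4n_0$. Hence
\begin{equation}\label{eq:W}
S^2\le4n_0+\sum_jW_j.
\end{equation}
Let $\mathcal J$ be the set of bands that contain a stalled regular cycle. For $j\notin\mathcal J$, we have $W_j\le24\cdot4n_j=96n_j$.

For $j\in\mathcal J$, let $4^{i_j}$ be the largest budget of a stalled cycle in band $j$, whether regular or a probe. Let the first and last regular cycles of the band occur in rounds $s_1$ and $s_2$. The index $\ell$ is nondecreasing within an epoch, so by \eqref{eq:ell} the value of $b$ carried into round $s_1$ is less than $4n_j$. Thus $W_j\le4n_j+(s_2-s_1+1)S$.

The probes of rounds $s_1+1,\dots,s_2$ lie in band $j$. Those whose round is divisible by $2^{i_j+1}$ have budget above $4^{i_j}$, so they are not stalled, and there are at most $24$ of them. It follows that $s_2-s_1+1\le25\cdot2^{i_j+1}$, and so
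\[
W_j\le4n_j+50S\,2^{i_j}\qquad(j\in\mathcal J).
\]
If $j,j'\in\mathcal J$ and $j'\le j-2$, then \eqref{eq:detect}, applied at the stalled regular cycle of band $j'$, gives $i_{j'}>i_j$. So each integer occurs at most twice among the $i_j$. Stalled cycles are short, so $4^{i_j}<n_0$. Therefore $\sum_{j\in\mathcal J}2^{i_j}\le4\sqrt{n_0}$. Substituting into \eqref{eq:W} gives
\[
S^2\le100\bar n+200S\sqrt{\bar n},
\]
which implies \eqref{eq:S}.

\textbf{Conclusion.} Let $S'$ be the epoch in which a $\bar\delta$-minimizer is first queried, with $S'=1$ if $x_0$ is one. If $S'>1$, the preceding epoch made at least $S'^2/4$ calls. So $S'^2\le4N(\bar\delta)$ in every case. By \eqref{eq:S}, an $\eps$-minimizer is found by the end of the first epoch $S\ge\max\{2S',201\sqrt{\bar n}\}$. This epoch has $S^2\le\max\{16N(\bar\delta),402^2\bar n\}$, and Lemma~\ref{lem:cost} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:holder}}

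Let $\alpha=2-2/p$ and $Q(t)=\max\{1,G^2\mu^{-2/p}t^{-\alpha}\}$. As $t\to0$, the quantity $(t/\mu)^{1/p}\lambda_m(17Q(t))$ is $\cO(t^{1/p}\log(1/t))$ for $m=\infty$, and $\cO(t^{(m+1-p)/(pm)})$ for finite $m$. Since $m>p-1$, it tends to zero. Fix $\bar\delta\in(0,\mu d_0^p]$ such that
\[
80K(t/\mu)^{1/p}\lambda_m(17Q(t))\le1\qquad\text{for all }0<t\le\bar\delta.
\]
This choice does not depend on $\eps$. Note that $\bar\delta\le\mu d_0^p\le\delta(x_0)\le Gd_0$. Theorem~\ref{thm:convex} gives
\[
N(\bar\delta)\le C\Lambda^2\Gamma G^2d_0^2/\bar\delta^2,
\]
and the right side also bounds $\log_2^+(d_0/r_0)$. This settles the case $\eps\ge\bar\delta$, so assume that $\eps<\bar\delta$.

If $0<\delta(x)\le\bar\delta$, the growth condition gives $D(x)\le(\delta(x)/\mu)^{1/p}\le d_0$. Hence $\cB_x\subseteq\Omega$ and $q(x)\le(GD(x)/\delta(x))^2\le Q(\delta(x))$. So \eqref{eq:local} holds, and Theorem~\ref{thm:general} applies. It remains to bound its sum.

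\textbf{Case 1: $p=1$.} Here $Q\equiv G^2/\mu^2$, and the sum has at most $\log_2(2F/\eps)$ terms. We may take $\bar\delta=\mu d_0/(1+80Kd_0\lambda_m(17G^2/\mu^2))$, which gives the value of $N_0$ displayed after the theorem.

\textbf{Case 2: $p>1$.} For $t\le\bar\delta$, the inequality $\mu d_0^p\le Gd_0$ shows that $Q(t)=G^2\mu^{-2/p}t^{-\alpha}$. At most $\log_2(2F/\bar\delta)$ indices satisfy $\bar\delta<2^j\eps<F$. Therefore
\[
\sum_jQ(2^j\eps)\le\log_2\frac{2F}{\bar\delta}+\frac1{1-2^{-\alpha}}\cdot\frac{G^2}{\mu^{2/p}\eps^\alpha}.
\]
By concavity, $1-2^{-\alpha}\ge3\alpha/8=\frac34\cdot\frac{p-1}p$ for $\alpha\in[0,2]$. Since $F\le G(d_0+r_0)$, the first term can be absorbed into $N_0$.\qed

\appendix

\section{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:merge}}\label{app:geom}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\varphi(t)=d(\exp_y(tw),u)^2$ and $\beta=d(y,u)+\norm w$. Then $\varphi\le\beta^2$ on $[0,1]$. By (G1), $\varphi'(0)=-2\ip{w,\log_yu}$ and $\varphi''\le2(1+K\beta)\norm w^2$ on $[0,1]$. Hence
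\[
\varphi(1)\le\norm{\log_yu-w}^2+K\beta\norm w^2.
\]
By \eqref{eq:R}, $d(R_y(w),u)\le\sqrt{\varphi(1)}+K\norm w^2$. Squaring and using $K\norm w\le1$ gives
\[
d(R_y(w),u)^2\le\varphi(1)+2K\beta\norm w^2+K\norm w^3.
\]
The two displays together prove the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Write $\cP=\cP_{y\leftarrow z}$, $U=\log_yu$, $U'=\log_zu$, $a=\norm w$, and $a'=\norm{w'}$. Put $\tilde w=\cT_{y\leftarrow z}(w')$ and $\xi=\tilde w-\cP w'$. Since $Ka\le1$, the bounds \eqref{eq:R}, \eqref{eq:T}, and (G2) give
\begin{equation}\label{eq:basic}
d(y,z)\le2a,\qquad\norm\xi\le2Kaa'\le2a',\qquad\norm{\log_yz-w}\le2Ka^2.
\end{equation}

We first compare $\cP U'$ with $U-w$, by the argument used in \cite{Alimisis} and \cite[Appendix~A]{DGM}. Let $\gamma\colon[0,1]\to\cM$ be the geodesic from $y$ to $z$. It stays in $B(u,r)$ by (G3). Set $Z(t)=\cP_{y\leftarrow\gamma(t)}\log_{\gamma(t)}u$. Then $Z'(t)=-\cP_{y\leftarrow\gamma(t)}\operatorname{Hess}h_u[\gamma'(t)]$, while $\cP_{y\leftarrow\gamma(t)}\gamma'(t)=\log_yz$. So (G1) gives $\norm{Z'(t)+\log_yz}\le Kr\,d(y,z)$. Integrating and using \eqref{eq:basic},
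\begin{equation}\label{eq:shift}
\norm{\cP U'-(U-w)}\le2Kra+2Ka^2\le6Kra.
\end{equation}

Let $\hat w=w+\tilde w$, $\hat\sigma=\sigma+\sigma'$, and $\hat e=\hat\sigma+\norm{\hat w}^2-2\ip{\hat w,U}$. Expanding, and using that $\cP$ is an isometry,
\[
\hat e-e_u(c)-e_u(c')=\bigl(\norm{\tilde w}^2-a'^2\bigr)-2\ip{\xi,U-w}+2\ip{\cP w',\cP U'-(U-w)}.
\]
The first term is at most $\norm\xi(2a'+\norm\xi)\le2Kaa'\cdot4a'\le16Kraa'$. The second is at most $2\cdot2Kaa'\cdot3r=12Kraa'$. By \eqref{eq:shift}, the third is at most $12Kraa'$. Since $aa'\le\sqrt{\sigma\sigma'}$,
\[
\hat e\le e_u(c)+e_u(c')+40Kr\sqrt{\sigma\sigma'}.
\]

It remains to account for the projection in \eqref{eq:merge}. If $\norm{\hat w}^2\le\hat\sigma$, then $e_u(c\oplus c')=\hat e$. Otherwise the merged vector is $\theta\hat w$ with $\theta=\sqrt{\hat\sigma}/\norm{\hat w}<1$, and
\[
e_u(c\oplus c')=2\hat\sigma-2\theta\ip{\hat w,U}=2\hat\sigma-\theta\bigl(\hat\sigma+\norm{\hat w}^2\bigr)+\theta\hat e\le\theta\hat e\le\max\{0,\hat e\}.
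\]
The first inequality holds because $\hat\sigma+\norm{\hat w}^2\ge2\sqrt{\hat\sigma}\norm{\hat w}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We recall the relevant features of the method of \cite{DGM}. Its trial step $v$ minimizes a model plus $\frac\rho2\norm v^2$, and $\rho$ never decreases. The model is the maximum of at most three cuts. The first is the linearization at the center, called the anchor. The second is an aggregate cut, which has slope $-\rho v$ for the previous trial step and lies below the previous model. The third is the linearization at the last trial point, lowered by $\kappa\ge c_0\norm g(2\norm{g_{\rm center}}/\rho)^2$; see \cite[(3.8)--(3.9)]{DGM}.

Put $\tau=2\eps<1$ and $f(a,b)=|a|+\tau|b|$, and use the exact Euclidean primitives. Start from $x_0=(0,1)$. For $b>0$, let the oracle return $(1,\tau)$ if $a\ge0$ and $(-1,\tau)$ otherwise. These vectors have norm at least $1$, so $\kappa\ge4c_0/\rho^2$. As long as the center has $b>1/2$, induction shows that every cut has slope $\tau$ in the second coordinate. Indeed, the trial step then has $v_b=-\tau/\rho>-1/2$, so the trial point has $b>0$.

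Until the first descent step, the anchor is $f(x_0)+v_a+\tau v_b$, and each lowered cut has the form $f(x_0)\pm v_a+\tau v_b-\kappa$. Since $\rho$ never decreases, it follows by induction that the model equals the anchor on $\{v_a\ge-2c_0/\rho^2\}$. The function $v_a+\frac\rho2v_a^2$ is increasing for $v_a\ge-1/\rho$. So the trial step has
\[
v_a\le-\min\{2c_0/\rho^2,\ 1/\rho\}.
\]
A descent step requires $f(x_0+v)\le f(x_0)$, that is, $|v_a|\le\tau^2/\rho$. Since $\tau<1$, this forces $\rho\ge2c_0/\tau^2$.

From the first descent step on, each oracle call therefore lowers $b$ by at most $\tau/\rho\le\tau^3/(2c_0)$. Earlier trial points have $b>1/2$, while an $\eps$-minimizer has $b\le1/2$. So at least $c_0/\tau^3=c_0/(8\eps^3)$ calls are needed.\qed

\section{Proof of Corollary~\ref{cor:general}}\label{app:general}

Under the stated bounds on curvature and injectivity radius, balls of radius at most $1/K$ are strongly convex \cite[Chapter~6]{Petersen}. Let $s=Kd(y,u)\le1$. By Hessian comparison, the eigenvalues of $\operatorname{Hess}h_u(y)$ lie in $[s\cot s,s\coth s]\subseteq[1-s,1+s]$. By the Rauch comparison theorem, the differential of $\log_y$ at $u$ has norm at most $s/\sin s\le2$. Thus the inequality in (G1) holds on $B(u,1/K)$, the map $\log_y$ is $2$-Lipschitz on $B(y,1/K)$, and (G3) holds for radii up to $1/K$.

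Theorem~\ref{thm:general} invokes Lemma~\ref{lem:cycle} only at centers satisfying \eqref{eq:local}, where $r\le D(x)\le1/(80K)$. In that proof, Lemmas~\ref{lem:step} and~\ref{lem:merge} use (G1) only on $B(u,3r)$, (G2) only on $B(y,4r)$, and (G3) only for $B(u,r)$. Convexity of $f$ and \eqref{eq:subg} are used only within $\cB_x$. So Lemma~\ref{lem:cycle} remains valid at these centers.

Lemmas~\ref{lem:pot} and~\ref{lem:cost}, and the rest of the proof of Theorem~\ref{thm:general}, use convexity only through $\delta(x_0)\le\norm{g_0}d_0$. This follows from \eqref{eq:subg} on $\cB_{x_0}$. Finally, $N(\bar\delta)=1$ because $\delta(x_0)\le\bar\delta$.\qed

\end{document}
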